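# Learnability of Circuit Expressions Beyond Logarithmic Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcázar, Buhrman and Hermo proved that circuit expressions of logarithmic time-bounded Kolmogorov complexity can be learned in deterministic polynomial time from membership queries and an NP oracle. We prove the same for arbitrary sums of such expressions modulo a prime. These sums can have linear Kolmogorov complexity and need not have low instance complexity. Our learner makes $n+O(\log n)$ adaptive NP queries followed by one parallel batch, and we show that this count is tight relative to an oracle. We then determine how far the theorem extends along truth-table reducibilities. The Boolean closure of the sets reducible to tally sets through given tables is learnable if and only if the tables have bounded degree modulo a single prime. In all other cases learning fails with every fixed oracle, at complexities arbitrarily close to logarithmic.

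## 1. Introduction

In exact learning from membership queries [2], an algorithm has to describe an unknown set of words, up to a given length, by asking whether words of its choice belong to the set. We take the descriptions to be circuit expressions, that is, regular expressions with Boolean circuits among their atoms. Some restriction on the target is unavoidable, since polynomially many queries cannot locate a single hidden word.

Balcázar, Buhrman and Hermo [6] considered *easy* expressions, which can be printed in polynomial time from a seed of logarithmic length. The sets with such expressions form the class Full-P/log. Their main theorem says that each set $A$ in this class is learnable in deterministic polynomial time with an NP oracle, and has the lowness property $\mathrm{NP}^A\subseteq \mathrm P^{A\oplus SAT}$. Some of their characterizations extend to longer seeds, but they obtain this theorem only for logarithmic ones.

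Several related results are known. Balcázar and Buhrman [5] showed that the oracle can be dropped exactly when every NE predicate is E-solvable, and gave a relativized world in which the use of the oracle is optimal. Arvind, Köbler and Mundhenk [4] computed descriptions in $\mathrm P^{A\oplus SAT}$, and proved the same lowness property, for the class IC[log, poly] of sets of low instance complexity, which contains Full-P/log. For arbitrary classes of polynomial query complexity, the known learners need either randomness together with the NP oracle [10] or an oracle in $\Sigma_2^p$ [16].

We keep the resources of [6] and enlarge the class of targets. For a prime $p$, the class $\mathrm{Lin}_p$ consists of the sets whose characteristic function is, at each length, a linear combination modulo $p$ of easy expressions. For $p=2$, the target may be the symmetric difference of *any* subcollection of a polynomial list of easy expressions, so there are exponentially many possible targets. We give one algorithm that learns all these classes and also IC[log, poly]. We prove, without assumptions, that no $\mathrm{Lin}_p$ is contained in IC[log, poly].

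Next we count oracle queries. For $\mathrm{Lin}_p$, and hence for easy expressions, $n+O(\log n)$ adaptive NP queries and one parallel batch are enough. Relative to an oracle, $n-\omega(\log n)$ are not.

Our main result, Theorem 14, says that the classes $\mathrm{Lin}_p$ are the exact limit of the theorem of [6] among Boolean-closed reduction classes of tally sets. Fix any polynomial-time family of truth tables, and form the Boolean closure of the sets that reduce through them to tally sets. Either this class lies inside some $\mathrm{Lin}_p$, or no fixed oracle suffices to learn it. For these classes, then, whatever can be learned with some oracle can be learned deterministically with an NP oracle. We do not derandomize [10] for arbitrary concept classes.

The algorithms are elementary. They combine learning by taking spans, as in [13], with the treatment of a set together with its complement, as in [4]. The relativized bound follows the approach of Impagliazzo and Tardos [15]. The negative half of the classification uses the polynomials of Barrington, Beigel and Rudich [7], in the manner of Grolmusz [12], and a diagonalization of the kind found in [1]. It also needs a structural fact about Boolean functions, which has a precedent for programs over finite groups in [8]. We prove that fact in the appendix, adapting the cube groups of Host and Kra [14] and ideas from the theory of nilspaces [3, 11].

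## 2. Preliminaries

### Complexity Theory

Words are binary, and $A^{=n}$ is the set of words of length $n$ in $A$. A tally set is a subset of $\{0\}^*$. The class P/log consists of the sets decidable in polynomial time with $O(\log n)$ bits of advice for length $n$. For Full-P/log, that advice must also work at all shorter lengths.

A set $A$ is in IC[log, poly] if, for some constant $c$, each word $x$ is decided within $|x|^c+c$ steps by a program of length at most $c\log(|x|+2)$ that never errs on $A$. The program may answer "don't know" on other words.

A set $A$ is in $EL_1$ if $\mathrm{NP}^A\subseteq\mathrm P^{A\oplus SAT}$, and in $EL_2$ if $\Sigma_2^{p,A}\subseteq\mathrm{NP}^{A\oplus SAT}$. The statement "every NE predicate is E-solvable" means that, for each nondeterministic $2^{O(n)}$-time machine, an accepting computation can be found in deterministic time $2^{O(n)}$ whenever one exists.

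A *table system* is a set $G\in\mathrm P$ of pairs $\langle u,b\rangle$. Its *tables* are the Boolean functions $b\mapsto[\langle u,b\rangle\in G]$ on $\{0,1\}^m$, for all $u$ and $m$. A set $A$ is *$G$-reducible* to $T$ if a polynomial-time function maps each $x$ to an index $u$ and a list of arguments, so that $x\in A$ exactly when the table accepts the list. Each argument is a constant or the answer to a query to $T$, possibly negated. If all circuits are allowed as tables, the sets reducible to tally sets form P/poly.

### Bounded Learning

As in [6], $CEX(A,n)$ is the set of circuit expressions that agree with $A$ up to length $n$. We say that $A$ has *complexity* $s(n)$ if a fixed universal machine prints some member of $CEX(A,n)$, in time polynomial in $n$, from a seed of at most $s(n)$ bits.

The set $A$ is *learnable with oracle $X$* if a deterministic polynomial-time algorithm, given $0^n$ and allowed to query $A$ and $X$, outputs a member of $CEX(A,n)$.

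**Proposition 1.** *If $A$ is learnable with oracle $X$, then $\mathrm{NP}^A\subseteq\mathrm P^{A\oplus X\oplus SAT}$.*

*Proof.* Learn $A$ up to the running time of the nondeterministic machine, and replace its oracle by the expression obtained. Circuit expressions can be evaluated in polynomial time, so one query to SAT decides acceptance. □

### Boolean Functions

We identify points of $\{0,1\}^m$ with sets of variables, and write $z_I=\prod_{i\in I}z_i$. A function $g$ from $\{0,1\}^m$ to an abelian group has a unique expansion $\sum_I g_Iz_I$, which defines its degree. For $Y$ disjoint from $I$, put
$$\Delta_Ig(Y)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(Y\cup J).$$
The coefficient of $z_Y$ in $\Delta_Ig$ is $g_{I\cup Y}$. For Boolean $g$, we write $\deg_p g$ for its degree as a function into $\mathbb F_p$.

A *projection* of a function on $\{0,1\}^m$ is obtained by replacing each variable by a constant, a variable, or a negated variable. Repeated and dummy variables are allowed. Projections do not increase degrees. The functions $\mathrm{MOD}_q$ accept when the number of ones is not divisible by $q$. The next fact is standard.

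**Lemma 2.** *If $Q$ is a power of the prime $p$, then the test $z_1+\dots+z_m\equiv y\pmod Q$ has $\deg_p$ less than $Q$.*

*Proof.* By Lucas' theorem, digit $j$ of the sum in base $p$ is the elementary symmetric polynomial of degree $p^j$, taken modulo $p$. Comparing it with digit $j$ of $y$ takes degree $(p-1)p^j$. Multiply these tests over all $j$ with $p^j<Q$. □

## 3. Learning sums of easy circuit expressions

**Definition 3.** A set $A$ is in $\mathrm{Lin}_p$ if there are a polynomial $N$, a polynomial-time function $f$ with $f(x)\in\mathbb F_p^{N(|x|)}$, and arbitrary vectors $a_n\in\mathbb F_p^{N(n)}$, such that $\chi_A(x)=f(x)\cdot a_{|x|}$ for all $x$.

At a given length, the tests $f(x)_i=y$ have easy circuits, since $n$, $i$ and $y$ take $O(\log n)$ bits. All the remaining information about $A$ is in the coefficients.

**Lemma 4.** *For every prime $p$:*

*i/ $\mathrm{Lin}_p$ contains P/log and is closed under Boolean operations.*

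*ii/ If the tables of $G$ have bounded $\deg_p$, then every set $G$-reducible to a tally set is in $\mathrm{Lin}_p$.*

*iii/ $\mathrm{Lin}_p$ is the class of sets reducible to tally sets through $\mathrm{MOD}_p$ tables.*

*Proof.* i/ Let $f(x)$ list the answers on $x$ for all advice words of the allowed length, and let $a_n$ be the unit vector of a correct one. For complements, use $1-f\cdot a=(1,-f)\cdot(1,a)$. For intersections, use $(f\cdot a)(f'\cdot a')=(f\otimes f')\cdot(a\otimes a')$.

ii/ Let $D$ bound the degrees. On an input $x$ of length $n$, the outcome of the reduction is a polynomial of degree at most $D$ in polynomially many bits of the tally set. Its coefficients are alternating sums of its values at points with at most $D$ ones, so they can be computed in polynomial time. Let $f(x)$ list the coefficients, and let $a_n$ list the actual values of the monomials.

iii/ One inclusion follows from ii/ and Lemma 2. For the other, view field elements as integers between $0$ and $p-1$. Let a tally set record the triples $(n,i,j)$ with $1\le j\le(a_n)_i$. On input $x$, query each triple $(|x|,i,j)$ with $1\le j<p$ exactly $f(x)_i$ times. The number of positive answers is congruent to $\chi_A(x)$. □

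The learning algorithm needs only a weaker property.

**Definition 5.** A set $A$ is *flat* if there are a prime $p$, a polynomial $N$, a polynomial-time function $F$ mapping each $x$ to a list of vectors in $\mathbb F_p^{N(|x|)}$, and arbitrary subspaces $V_n$, such that $x\in A\iff F(x)\subseteq V_{|x|}$.

**Theorem 6.** *If $A$ and its complement are both flat, possibly for different primes, then $A$ is learnable with oracle SAT, and $A\in EL_1$.*

*Proof.* Let $F,V_n$ describe $A$, and let $F',V'_n$ describe its complement. For each length $m\le n$, run the following procedure, storing subspaces by their bases.

> $Y:=\{0\}$; $Y':=\{0\}$;
> while some $x$ of length $m$ has $F(x)\not\subseteq Y$ and $F'(x)\not\subseteq Y'$:
> &emsp;find such an $x$ by prefix search with SAT;
> &emsp;if $x\in A$ then $Y:=Y+\mathrm{span}\,F(x)$, else $Y':=Y'+\mathrm{span}\,F'(x)$.

The inclusions $Y\subseteq V_m$ and $Y'\subseteq V'_m$ hold throughout. Each iteration increases one of the two dimensions, so there are polynomially many iterations.

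At the end, a word $x$ of length $m$ is in $A$ if and only if $F(x)\subseteq Y$. The condition is sufficient because $Y\subseteq V_m$. Conversely, if $x\in A$, then $F'(x)\not\subseteq V'_m$. Hence $F'(x)\not\subseteq Y'$, and since the loop has stopped, $F(x)\subseteq Y$.

Convert this test into a circuit, and output the union of the circuits for all $m\le n$. Lowness follows from Proposition 1. □

**Corollary 7.** *Every set in $\mathrm{Lin}_p$ or in IC[log, poly] satisfies the hypothesis of Theorem 6.*

*Proof.* Both classes are closed under complement. For $A\in\mathrm{Lin}_p$, the complement is defined by $f(x)\in a_{|x|}^\perp$, so it is flat.

For $A\in$ IC[log, poly] and length $n$, use one coordinate for each program of the allowed length, and run programs for the allowed time. Let $F(x)$ list the unit vectors of the programs that reject $x$. Let $V_n$ be spanned by the unit vectors of the programs that reject some word of $A^{=n}$. If $x\in A$, then $F(x)\subseteq V_n$. Otherwise $x$ is rejected by a program that never errs, and the unit vector of that program is outside $V_n$. □

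The new targets are not covered by the classes of [4] and [6].

**Proposition 8.** *For every prime $p$, there is a set in $\mathrm{Lin}_p$ that is not in IC[log, poly] and whose circuit expressions need seeds of length $n-O(\log n)$.*

*Proof.* Choose $a_n\in\{0,1\}^n$ of Kolmogorov complexity at least $n$, and let $A=\{x: x\cdot a_{|x|}\not\equiv0\pmod p\}$. This set is in $\mathrm{Lin}_p$ by Lemma 4. Its values on the unit vectors reveal $a_n$, which gives the bound on seeds.

For large $n$, the word $a_n$ has at least $p-1$ ones, so at least $2^{n-p+1}$ words of length $n$ lie outside $A$. If $A$ were in IC[log, poly], one short program that never errs would reject $2^{n-O(\log n)}$ of them within the time bound. A subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary vectors. The rejected words therefore span a subspace of codimension $O(\log n)$. Since $a_n$ is orthogonal to this subspace, it has a description of length $O(\log n)$, a contradiction. □

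## 4. Access to the NP oracle

The algorithm above runs a new prefix search for each membership query. For $\mathrm{Lin}_p$, a single search finds all the queries.

**Theorem 9.** *Every set in $\mathrm{Lin}_p$ is learnable with $n+O(\log n)$ adaptive queries to SAT, followed by one batch of parallel queries to SAT and one batch of parallel membership queries.*

*Proof.* Place the different lengths in different coordinates. Then $\chi_A(x)=f(x)\cdot a$ for all $|x|\le n$, in some dimension $N$ polynomial in $n$. Call a set of words independent if their vectors are linearly independent. Give $x$ the weight whose binary expansion is $1x$.

The weights are positive and distinct. By the greedy property of matroids, there is a unique independent set of maximum weight, and its vectors span all the $f(x)$. Its weight is below $N2^{n+1}$, so binary search finds this weight with $n+O(\log n)$ NP queries.

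Now ask in parallel, for every position $j$, whether some independent set of that weight has a 1 at position $j$ of its sorted, padded listing. By uniqueness, the answers spell out the set. Ask the teacher about its words, and compute a vector $a'$ consistent with the replies. By linearity, $f(x)\cdot a'=\chi_A(x)$ for all $|x|\le n$. □

When the target has easy expressions, the learner can also output an easy one. Let $f(x)$ list the values on $x$ of all expressions printed from short seeds within the time bound. Any of them that agrees with the teacher on the independent set is correct.

**Corollary 10.** *If every NE predicate is E-solvable, then every set in $\mathrm{Lin}_p$ is learnable from membership queries alone.*

*Proof.* With $n$ and $r\le N$ written in binary, the existence of an independent set of $r$ words is an NE predicate. Solve it for each $r$, and use the largest set found. □

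By [5], this hypothesis is already necessary for easy expressions. We now show that the count in Theorem 9 is tight for relativizing methods, again already for easy expressions.

**Theorem 11.** *Let $n-b(n)=\omega(\log n)$. There are an oracle $O$ and a set $A\in\text{Full-P}^O/\log$ such that no deterministic polynomial-time algorithm learns $A$ with $b(n)$ adaptive queries, followed by one parallel batch, to a set in $\mathrm{NP}^O$. This holds even if the learner has free access to $A$ and $O$, and its output may contain $O$-gates.*

*Proof.* Each stage defeats one pair consisting of a learner and a nondeterministic oracle machine. It uses a large power of two $n$, beyond all lengths relevant to earlier stages. It chooses $W=O^{=n}$ and lets $A^{=n}$ be either $\emptyset$ or $W$. At unused lengths both sets are empty. One advice bit for each power of two then puts $A$ in $\text{Full-P}^O/\log$.

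We may assume that the learner makes exactly $b(n)$ adaptive queries, and that it asks $O$ about each word before asking the teacher. Run it on $0^n$ with $A^{=n}=\emptyset$. Call a direct query to $O$ a *hit* if it lies in $W$. It suffices to find a nonempty $W$ with no hit. The output is then the same for both choices of $A^{=n}$, and we take a choice for which it is wrong. Suppose that there is no such $W$.

A *certificate* is a run with guessed oracle answers, together with an accepting path for each $\mathrm{NP}^O$ query answered "yes". We require its answers about $O$ to be consistent, and correct outside length $n$. It declares at most $w=n^{O(1)}$ words to be inside or outside $W$. The words declared inside form its *positive part*.

The *level* of a certificate is its string of adaptive answers, followed by the number of positive answers in the batch. Order levels lexicographically, with "yes" above "no". In a certificate consistent with $W$, all positive answers are correct. Hence any such certificate of highest level describes the true run for $W$.

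We process the levels from the top, building a set $Z$ that meets the positive part of every certificate processed. Each level will add at most $w(2w+1)$ words. There are $2^{b(n)}n^{O(1)}$ levels, so $|Z|<2^n-w$ throughout.

Consider the certificates of the current level whose positive parts avoid $Z$. Each describes the true run for every consistent $W$ disjoint from $Z$. Some such $W$ is nonempty, so the run has a hit, and the hit lies in the positive part. Two of these certificates with disjoint positive parts must contradict each other. Otherwise both would describe the true run for the union of their positive parts, and so they would share a hit.

Take a maximal family of these certificates with pairwise disjoint positive parts, say of size $m$. Each member excludes words from the positive parts of at most $w$ others. Thus $\binom m2\le mw$, and $m\le2w+1$. Adding their positive parts to $Z$ completes the level.

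At the end every certificate has a nonempty positive part. This is impossible, because the true run for $W=\emptyset$ has a certificate. □

## 5. Learnability of reduction classes

For a table system $G$, let $\mathcal C(G)$ be the smallest class that is closed under Boolean operations and contains Full-P/log and all sets $G$-reducible to tally sets. With constant tables this is the class treated in [6]. With $\mathrm{MOD}_p$ tables it is $\mathrm{Lin}_p$, and with arbitrary circuits it is P/poly.

Say that a set $\mathcal G$ of Boolean functions *expresses* AND if there is a constant $t$ such that the conjunction of any number of variables is a Boolean function of $t$ projections of members of $\mathcal G$. Expressing $\mathrm{MOD}_q$ is defined in the same way.

**Theorem 12.** *Let $p$ be a prime. If $\mathcal G$ expresses neither AND nor $\mathrm{MOD}_q$ for any prime $q\ne p$, then $\deg_p$ is bounded on $\mathcal G$.*

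We postpone the proof to the appendix, and first turn these obstructions into hard targets.

**Lemma 13.** *Suppose that the tables of $G$ express AND, or express $\mathrm{MOD}_q$ for two different primes $q$. For every oracle $X$ and every positive, nondecreasing, unbounded function $h$, there is a set $A\in\mathcal C(G)$ of complexity $O(h(n)\log n)$ such that*
$$\{0^n:A^{=n}=\emptyset\}\notin\mathrm{NP}^{A\oplus X}.$$

*Proof.* A *scheme of ratio $c$* consists of integers $e\ge1$ and $k\ge ce$, and an identity
$$z_1\wedge\dots\wedge z_k=\beta(g_1(L_1),\dots,g_t(L_t)).$$
Here $\beta$ is a Boolean function and each $g_j$ is a table. Each $L_j$ is a list of monomials in $z$ of degree at most $e$, possibly negated. The empty monomial supplies the constants.

We claim that, for a fixed $t$, there are schemes of every ratio $c\ge1$. If AND is expressed, take $e=1$ and $k=c$. Otherwise we follow [7]. Choose powers $Q,Q'>c$ of the two primes $q,q'$, and put $e=\max(Q,Q')$ and $k=QQ'-1\ge ce$. The conjunction holds exactly when $\sum z_i\equiv k$ both modulo $Q$ and modulo $Q'$. By Lemma 2, the first test is $\mathrm{MOD}_q$ applied to a list of monomials of degree less than $e$, repeated according to their coefficients. The same holds for the second test with $\mathrm{MOD}_{q'}$. Both are expressed, which proves the claim.

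Schemes are finite objects that can be checked, so a fixed program finds one for each $c$ by exhaustive search. Say that an even length $n$ has *type* $c$ if $2^c$ is the largest power of two dividing it. Let $e,k$ belong to the scheme for $c$, and put $\ell=\lfloor(\log_2n)/e\rfloor$. Call $n$ *active* if the search ends within $n$ steps, $2^k\le n$, and $k\ell\le n$. This can be tested in time polynomial in $n$, and all large lengths of each type are active.

The *candidates* of an active length $n$ are the words $x_1\cdots x_k0^{n-k\ell}$ with all $|x_i|=\ell$. Their number is
$$2^{k\ell}\ge n^{k/e}/2^k\ge n^{c-1}.$$

Every set $A$ of candidates with at most one word per length is in $\mathcal C(G)$. To see this, consider for each $a\in A$ of length $n$ the triples $(n,I,(a_i)_{i\in I})$, where $I\subseteq\{1,\dots,k\}$ and $1\le|I|\le e$. Each takes $O(\log n)$ bits, with an absolute constant. So a tally set $T$ can record these triples by words of polynomial length.

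Given a candidate $x$ of length $n$, put $z_i=1$ if $A^{=n}$ contains a word $a$ with $a_i=x_i$. Then $x\in A$ exactly when all $z_i$ are 1, and each nonempty monomial of degree at most $e$ is one query to $T$. Thus the $j$-th tables of the schemes define a set $G$-reducible to $T$, using a fixed table with constant arguments on words that are not candidates. There are finitely many possible functions $\beta$, and the candidates using each form a set in P. Hence $A\in\mathcal C(G)$.

It remains to choose $A$. Enumerate the nondeterministic oracle machines $M_j$, with time bounds $n^j+j$. At stage $j$, choose an active length $n$ of type $j+2$ such that:

- $n$ exceeds all earlier lengths and running times;
- $n^{j+1}>n^j+j$;
- the words already in $A$, together with any one candidate of length $n$, can be listed in $h(n)\log n$ bits.

In the last condition a word is listed by its length and its prefix $x_1\cdots x_k$. The condition holds for large $n$, since $k$ depends only on $j$.

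Run $M_j$ on $0^n$ with the current $A\oplus X$. If it accepts, fix an accepting path and add to $A$ a candidate of length $n$ not queried on that path. Otherwise add nothing. In both cases $M_j$ is wrong about whether $A^{=n}$ is empty, and later stages preserve this. The lists, together with the length bound, are seeds of the required size. □

**Theorem 14.** *For every table system $G$, the following conditions are equivalent:*

*i/ For some prime $p$, the tables of $G$ have bounded $\deg_p$.*

*ii/ For some prime $p$, $\mathcal C(G)\subseteq\mathrm{Lin}_p$.*

*iii/ Every set in $\mathcal C(G)$ is learnable with oracle SAT.*

*iv/ $\mathcal C(G)\subseteq EL_1$.*

*If they fail, then for every oracle $X$ and every positive, nondecreasing, unbounded $h$, some set in $\mathcal C(G)$ of complexity $O(h(n)\log n)$ is not learnable with oracle $X$ and lies outside $EL_2$.*

*Proof.* Lemma 4, Theorem 9 and Proposition 1 give i/ ⟹ ii/ ⟹ iii/ ⟹ iv/.

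Suppose that i/ fails. If the tables do not express AND, then Theorem 12 with $p=2$ shows that they express $\mathrm{MOD}_q$ for some prime $q$. Applying it again with $p=q$ gives a second prime. So Lemma 13 applies, and we use it with the oracle $X\oplus SAT$.

For the resulting set $A$, the language $\{0^n:A^{=n}=\emptyset\}$ is in co-$\mathrm{NP}^A$ but not in $\mathrm{NP}^{A\oplus X\oplus SAT}$. Hence $A$ is in neither $EL_1$ nor $EL_2$. By Proposition 1, it is not learnable with oracle $X$. □

**Corollary 15.** *Among the classes $\mathcal C(G)$ that are learnable with oracle SAT, the maximal ones are exactly the classes $\mathrm{Lin}_p$. For $m\ge2$, the $\mathrm{MOD}_m$ tables give a learnable class if and only if $m$ is a prime power.*

*Proof.* Each learnable class lies in some $\mathrm{Lin}_p$. If $\mathrm{Lin}_p\subseteq\mathrm{Lin}_q$ with $p\ne q$, then the system containing both kinds of MOD tables would give a learnable class. This contradicts Lemma 13 and Proposition 1.

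For prime powers $m$, use Lemma 2. For other $m$, repeating each variable $m/q$ times makes $\mathrm{MOD}_q$ a projection of $\mathrm{MOD}_m$ for every prime $q$ dividing $m$, so Lemma 13 applies. □

## 6. Appendix

This section proves Theorem 12. Assume its hypothesis, let $\mathcal P$ be the set of projections of members of $\mathcal G$, and suppose that $\deg_p$ is unbounded on $\mathcal P$. We pass to a limit in which the degrees stay unbounded, find a nilpotent group there, and use the group to bound the degrees.

Since AND is not expressed, there is a $d\ge1$ with the following property.

(U) *No two members of $\mathcal P$ in $d+1$ variables differ at exactly one point.*

Otherwise, after negating variables, every conjunction would be the exclusive or of two members of $\mathcal P$. Put $R=2^{d+1}$, and fix a power $M\ge R$ of $p$.

**Lemma 16.** *If $L\ge R+d$ and $s(z_1+\dots+z_L)\in\mathcal P$, then the sequence $s(0),\dots,s(L)$ has a period at most $R$. If an infinite sequence $s$ satisfies $s(z_1+\dots+z_L)\in\mathcal P$ for all $L$, then it has period $M$.*

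*Proof.* Let $\omega_j=(s(j),\dots,s(j+d))$. For $j<L-d$, the function $s(j+z_1+\dots+z_{d+1})$ is in $\mathcal P$. So (U) gives $\omega_j=\omega_{j'}\iff\omega_{j+1}=\omega_{j'+1}$ for $j,j'<L-d$. Two of $\omega_0,\dots,\omega_R$ coincide, and this equality propagates in both directions. This proves the first assertion.

An infinite sequence therefore has a least period $r\le R$. The residue of $\sum z_i$ modulo $r$ is determined by the $r$ values $s(j+\sum z_i)$, for $0\le j<r$. Hence $\mathrm{MOD}_q$ is expressed for every prime $q$ dividing $r$. It follows that $r$ is a power of $p$, and so it divides $M$. □

**Lemma 17.** *There are a Boolean function $g$ on the finite subsets of $\mathbb N$ and disjoint finite sets $B_1,B_2,\dots$ with these properties. The restriction of $g$ to the subsets of any finite set is in $\mathcal P$. Its restriction to the subsets of $B_j$ has $\deg_p\ge j$.*

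*Proof.* We first show that for each $t$ there is a $K$ such that any joint value of $t$ members of $\mathcal P$, on the same variables, is attained at a set of size at most $K$. Suppose that the value is attained at a set $Y$ that is large in terms of $t$ and $d$. By Ramsey's theorem, $Y$ contains a set $Z$ of size $R!+d$ such that, for $J\subseteq Z$, the joint value at $Y\setminus J$ depends only on $|J|$. By Lemma 16, deleting $R!$ elements of $Z$ preserves the value. Repeat while the set is large.

Fix $n$, and take $K$ for $t=2^n$. All coefficients and derivatives in this proof are modulo $p$. Choose $g_0\in\mathcal P$ with a nonzero coefficient on a set that contains very many disjoint $n$-sets $I_j$.

Each $\Delta_{I_j}g_0$ is a nonzero function of $2^n$ members of $\mathcal P$. It is therefore nonzero at some $Y_j$ with $|Y_j|\le K$, and we take $Y_j$ minimal under inclusion. By minimality, this value equals the coefficient of $Y_j$. So $g_0$ has a nonzero coefficient on $I_j\cup Y_j$.

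The sets $I_j\cup Y_j$ have size at most $n+K$, and each occurs for at most $n+K$ indices. By the sunflower lemma, as many of them as we wish form a sunflower, with a core $C$ and disjoint petals $E_j$. Discard the at most $|C|$ indices for which $I_j$ meets $C$. The remaining petals have size at least $n$.

Since $\Delta_C\Delta_{E_j}g_0(\emptyset)\ne0$, there is a $C_j\subseteq C$ with $\Delta_{E_j}g_0(C_j)\ne0$. Keep $n$ indices with the same $C_j=C'$, and renumber them $1,\dots,n$. Outside their petals, set the variables in $C'$ to 1 and all others to 0.

For each $j\le n$, choose $J\subseteq E_j$ of size $j$. Then $\Delta_Jg_0(C'\cup Y)\ne0$ for some $Y\subseteq E_j\setminus J$. Replace all variables of $Y$ by one new variable, and set the rest of $E_j\setminus J$ to 0.

We obtain a member of $\mathcal P$ on $n$ blocks, the $j$-th of size $j+1$, which has degree at least $j$ on block $j$ when the other blocks are 0. Setting the last block to 0 gives such a function for $n-1$. König's lemma now yields $g$. □

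**Lemma 18.** *There are a compact Hausdorff monoid $S$ in which all maps $s\mapsto sb$ are continuous, closed submonoids $C_n\subseteq S^{\{0,1\}^n}$, and a continuous map $\hat g:S\to\{0,1\}$, with the following properties. Members of $C_n$ are called $n$-cubes.*

*i/ $C_0=S$, each pair $(1,s)$ is a 1-cube, and projections of cubes are cubes.*

*ii/ For every cube $c$, the function $\hat g\circ c$ is in $\mathcal P$. These functions have unbounded $\deg_p$.*

*Proof.* Let $W_n$ be the set of maps from $\mathbb N$ to $\{0,1,z_1,\neg z_1,\dots,z_n,\neg z_n\}$ that are 0 outside a finite support. If $w,w'$ have disjoint supports, let $w+w'$ be their superposition. Let $S_n$ be the compact space of ultrafilters on $W_n$ that contain, for each $m$, the set of maps supported in $[m,\infty)$. Define
$$Z\in st\iff\{w:\{w':w+w'\in Z\}\in t\}\in s.$$
This is the usual ultrafilter product for a partial semigroup [9]. It is associative on $S_n$, and continuous in $s$ for fixed $t$. The principal ultrafilter of the zero map is the identity.

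Substituting constants or literals for the $z_i$ respects sums and does not enlarge supports. It therefore induces continuous homomorphisms between the monoids $S_n$. Put $S=S_0$. Evaluating $s\in S_n$ at each $v\in\{0,1\}^n$ gives a map $\{0,1\}^n\to S$, and we let $C_n$ consist of these maps. It is a closed submonoid, and projections of cubes are cubes. The pair $(1,s)$ comes from the map $W_0\to W_1$ that replaces 1 by $z_1$.

Identify $W_0$ with the finite subsets of $\mathbb N$, and let $\hat g(s)$ be the limit along $s$ of the function $g$ of Lemma 17. For $w\in W_n$, the function $v\mapsto g(w(v))$ is in $\mathcal P$. There are finitely many functions of $n$ variables, so the limit of these functions along an ultrafilter is one of them. This gives $\hat g\circ c\in\mathcal P$.

Finally, let $n\ge1$. For each $j\ge n$ there is a $w_j\in W_n$, supported in $B_j$, such that $g(w_j(v))$ has degree $n$. Indeed, keep $n$ variables of a monomial of highest degree, and fix the others where the corresponding derivative is nonzero. A nonprincipal ultrafilter on the $w_j$ belongs to $S_n$ and gives a cube $c$ with $\deg_p(\hat g\circ c)=n$. □

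Identify $s,s'\in S$ when $\hat g(asb)=\hat g(as'b)$ for all $a,b$. Let $\Gamma$ be the quotient monoid, on which $\hat g$ is well defined. The map $v\mapsto as^{v_1}\cdots s^{v_L}b$ is a cube, so by Lemma 16 the sequence $\hat g(as^jb)$ has period $M$. Thus $s^M=1$ in $\Gamma$, and $\Gamma$ is a group.

From now on we take cubes with values in $\Gamma$. For each $n$ they form a group under pointwise multiplication. Let
$$\Gamma_i=\{\gamma:\ v\mapsto\gamma^{v_1\cdots v_i}\text{ is an }i\text{-cube}\}.$$
These are normal subgroups, since constant maps are cubes. We have $\Gamma_1=\Gamma$, and setting $v_{i+1}=1$ shows $\Gamma_{i+1}\subseteq\Gamma_i$. The commutator of the cubes $s^{v_{i+1}}$ and $\gamma^{v_1\cdots v_i}$ shows $[\Gamma,\Gamma_i]\subseteq\Gamma_{i+1}$. Finally, $\Gamma_{d+1}$ is trivial, by (U) applied to $\hat g(a\gamma^{v_1\cdots v_{d+1}}b)$ and the constant $\hat g(ab)$.

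Call $(1,\dots,1)$ the *top* vertex. The next lemma rests on the standard factorization of Host–Kra cubes.

**Lemma 19.** *Let $H\supseteq\Gamma_n$ be a subgroup, and let $c$ be an $n$-cube whose values below the top lie in $H$. Then its top value also lies in $H$. Moreover, $\sum_v(-1)^{|v|}\lambda(c(v))=0$ for every homomorphism $\lambda$ from $H$ to an abelian group that vanishes on $\Gamma_n$.*

*Proof.* Process the vertices $I$ below the top in order of size. Suppose that the current cube is 1 at all earlier vertices, and has value $\gamma_I\in H$ at $I$. Setting the variables outside $I$ to 0 shows that $v\mapsto\gamma_I^{v_I}$ is a cube. Multiply the current cube on the left by its inverse. This makes the value at $I$ equal to 1, leaves earlier vertices unchanged, and keeps the values below the top in $H$.

At the end only the top value remains, and it lies in $\Gamma_n$. So $c(v)=\prod_I\gamma_I^{v_I}$, with every $\gamma_I$ in $H$ and the last one in $\Gamma_n$. The first assertion follows. Also $\lambda\circ c$ has degree less than $n$, which is the second. □

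Call a function from $\Gamma$ to a finite set *continuous* if it is continuous as a function on $S$. If $f$ is continuous, so is $s\mapsto f(sb)$. We will use this consequence of compactness.

(C) *If a continuous finite-valued function on $C_n$ is determined by the values of a family of such functions, then it is determined by finitely many of them.*

Indeed, the pairs on which the first function differs form a compact set. This set is covered by the open sets of pairs on which a given member of the family differs.

Call a finite-valued function $f$ on $\Gamma$ *tame* if the tests $v\mapsto[f(c(v))=y]$ have bounded $\deg_p$, over all values $y$ and all cubes $c$ of all dimensions. Any function of finitely many tame functions is tame.

**Lemma 20.** *For each $i\ge1$, every continuous function that is constant on the cosets of $\Gamma_i$ is tame.*

*Proof.* For $i=1$ the function is constant. Assume the statement for $i$, and let $f$ be continuous and constant on the cosets of $\Gamma_{i+1}$. Elements of $\Gamma_i$ are central modulo $\Gamma_{i+1}$, so they can be moved freely inside the argument of $f$. Put
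$$H=\{h: f(hb)=f(b)\text{ for all }b\in\Gamma\}.$$
This is a subgroup containing $\Gamma_{i+1}$. We have $f(s'b)=f(sb)$ for all $b$ exactly when $s's^{-1}\in H$.

*Step 1: a finite group.* Suppose that two $(i+1)$-cubes satisfy $f(c'(v)b)=f(c(v)b)$ for all $b$ and all $v$ below the top. Lemma 19, applied to $c'c^{-1}$, shows that $f$ agrees on their top values. By (C), it suffices to test the $b$ in some finite set $B_0$.

Apply this to the cubes $s^{v_{i+1}}\gamma^{v_1\cdots v_i}$ with $\gamma\in\Gamma_i$. Their values below the top are $1$, $s$ and $\gamma$. Hence the function $s\mapsto f(s\gamma)=f(\gamma s)$ is determined by the finitely many values $f(\gamma b)$ with $b\in B_0$. It follows that
$$\Lambda=\Gamma_i/(H\cap\Gamma_i)$$
is finite. It is a quotient of $\Gamma_i/\Gamma_{i+1}$, so it is abelian, and its exponent divides $M$. We write it additively.

*Step 2: a coordinate with values in $\Lambda$.* For finite $B\subseteq\Gamma$, let $\varphi_B(s)$ be the array $(f(s\gamma b))_{\gamma\in\Lambda,\,b\in B}$. The group $\Lambda$ acts on arrays by shifting the first index, and $\varphi_B(s\gamma)$ is the shift of $\varphi_B(s)$ by $\gamma$. Let $\psi_B(s)$ be the orbit of $\varphi_B(s)$. This function is continuous and constant on the cosets of $\Gamma_i$, so it is tame.

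For each $s$ and each nonzero $\gamma\in\Lambda$, some $b$ has $f(s\gamma b)\ne f(sb)$. By compactness of $S$, one finite set $B$ containing 1 supplies such a $b$ for all $s$ and $\gamma$. Then $\Lambda$ acts freely on the range of $\varphi_B$.

Choose a representative of each orbit, and let $\alpha(s)\in\Lambda$ be the shift that takes the representative to $\varphi_B(s)$. The function $\alpha$ is continuous, and
$$\alpha(h\gamma s)=\alpha(s)+\gamma\qquad(h\in H,\ \gamma\in\Gamma_i).$$
Since $f$ is a function of $\alpha$ and $\psi_B$, it remains to show that $\alpha$ is tame.

*Step 3: the derivatives of $\alpha$.* On the subgroup $H\Gamma_i$, put $\lambda(u)=\alpha(us)-\alpha(s)$. By the last identity, this does not depend on $s$. Thus $\lambda$ is a homomorphism to $\Lambda$, and it vanishes on $\Gamma_{i+1}$.

Suppose that $\psi_{B'}(s')=\psi_{B'}(s)$ for every finite $B'$. Since $\Lambda$ is finite, one shift $\gamma$ works for all $B'$. Then $f(s'b)=f(\gamma sb)$ for all $b$, and so $s's^{-1}\in H\Gamma_i$.

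For an $(i+1)$-cube $c$, put $\partial\alpha(c)=\sum_v(-1)^{|v|}\alpha(c(v))$. If $c$ and $c'$ agree at every vertex under every $\psi_{B'}$, then $c'c^{-1}$ takes its values in $H\Gamma_i$. Lemma 19 gives
$$\partial\alpha(c')-\partial\alpha(c)=\sum_v(-1)^{|v|}\lambda\big(c'(v)c(v)^{-1}\big)=0.$$
By (C), and taking the union of the finitely many sets involved, there is one finite $B'$ such that $\partial\alpha(c)$ is a fixed function of the $2^{i+1}$ values $\psi_{B'}(c(v))$.

*Step 4: the degree bound.* Let $c$ be any cube, and let $I$ be a set of $i+1$ of its variables. By Step 3 and the tameness of $\psi_{B'}$, each test $\chi_y=[\Delta_I(\alpha\circ c)=y]$ has $\deg_p$ at most some $D$ that does not depend on $c$ or $I$.

Choose integer polynomials $F_y$ of degree at most $D$ that are congruent to $\chi_y$ modulo $p$. Since $M$ is a power of $p$, we have $F_y^M\equiv\chi_y\pmod M$ at every Boolean point. Therefore
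$$\Delta_I(\alpha\circ c)=\sum_{y\in\Lambda}F_y^M\,y$$
has degree at most $MD$ as a function into $\Lambda$. This holds for all $I$, so $\alpha\circ c$ has degree at most $D'=MD+i+1$.

Write $\Lambda$ as a product of cyclic groups $\mathbb Z/Q$, with each $Q$ a power of $p$. Each coordinate of $\alpha\circ c$ counts, modulo $Q$, the true entries in a list of monomials of degree at most $D'$. By Lemma 2, testing its value has $\deg_p$ at most $QD'$. So each coordinate of $\alpha$ is tame, and hence $\alpha$ is tame. □

Since $\Gamma_{d+1}$ is trivial, Lemma 20 shows that $\hat g$ is tame. This contradicts Lemma 18 ii/ and proves Theorem 12. □
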